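# On the Optimal Accuracy of Private Release in Arbitrary Metric Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately an input can be released under $\epsilon$-metric differential privacy when privacy and accuracy are measured in two unrelated metrics. Boedihardjo, Strohmer and Vershynin (2024) asked for a geometric expression for this accuracy. They found one for connected spaces with a single metric, and for ultrametric accuracy. *We give one for every space that is totally bounded in the accuracy metric*, up to universal constants in the error and in $\epsilon$. The answer is isoperimetric: it is governed by the smallest diameter at which every prior has a set with slowly growing neighborhoods. This covers the worst-case error of any statistic with totally bounded range under pure differential privacy. We then use the characterization to measure the strength of packing arguments. For every constant rescaling of $\epsilon$, packing bounds can underestimate the error by a factor polynomial in $\Delta$, the product of $\epsilon$ and the diameter of the input space. If both $\epsilon$ and the error may be rescaled by $\exp(O(\sqrt{\log\Delta}))$, packing bounds are always tight.

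## 1 Introduction

A private algorithm is judged in two geometries. One says which inputs must be hard to tell apart, such as datasets that differ in a record. The other says which outputs are good, such as nearby model parameters, or synthetic data that are close in Wasserstein distance. Metric differential privacy (Chatzikokolakis et al., 2013) allows the first geometry to be arbitrary, and contains pure differential privacy (Dwork et al., 2006) as a special case.

The standard obstruction to accuracy is *packing* (Hardt and Talwar, 2010). If many inputs are close in the first geometry and need well separated outputs in the second, no private algorithm can serve them all. Boedihardjo et al. (2024) showed that this essentially determines the optimal error when the two metrics coincide on a connected space, or when accuracy is measured in an ultrametric. Neither condition holds in most learning problems. They posed the general case as their Problem 1.4, and wrote that they did not know how to approach it. They also asked whether their packing formula survives in general, perhaps up to logarithmic factors.

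These questions have a parallel in data reconstruction. Mukherjee and Lokam (2023) model an attack on a metric DP learner as a zero-sum game. One player hides a target, and the other recovers it from private outputs. They confine the target to a finite packing, bound the information that the outputs carry about it, and turn to the exponential mechanism for a converse.

Accurate private release is such a game with the mechanism designer on the side of reconstruction. Seen this way, a uniform prior on a packing is only one of the hiding player's strategies. We therefore ask: *which priors make reconstruction hard, and how much harder can they be than packings?*

### 1.1 Contributions

**A Characterization for Arbitrary Pairs of Metrics.** Call a set *nonexpanding* for a prior if its $r$-neighborhood in the privacy metric has at most $e^{\epsilon r}$ times its mass, for every $r$. The *isoperimetric scale* $h(\epsilon)$ is the smallest number such that every prior has a nonexpanding set of at most that diameter in the accuracy metric. Let $s_\circ(\epsilon)$ be the diametric scale of Boedihardjo et al. (2024), which records two-point obstructions.

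**Theorem 1 (Optimal Accuracy (Informal)).** *The optimal error $\mathcal V(\epsilon)$ of an $\epsilon$-metric DP mechanism satisfies*
$$\tfrac1{16}\big(h(3\epsilon)+s_\circ(\epsilon)\big)\;\le\;\mathcal V(\epsilon)\;\le\; h(\epsilon/6)+3s_\circ(\epsilon/6).$$

No relation between the two metrics is assumed. The statement has the same form as the earlier theorem for ultrametrics, with isoperimetry in place of packing.

**The Strength of Packing Arguments.** Let $s(\epsilon)$ be the entropic scale, which records packing obstructions. Let $\Delta$ be $\epsilon$ times the diameter of the space in the privacy metric. For datasets of $n$ records, $\Delta=\epsilon n$.

**Theorem 2 (Packing versus Optimal Accuracy (Informal)).** *Fix a sufficiently large constant $C$. As $\Delta$ grows, the worst-case ratio of $\mathcal V(\epsilon)$ to $s(\epsilon/C)+s_\circ(\epsilon/C)$ lies between $\Delta^{\Omega(1/C)}$ and $\Delta^{O(1/\log C)}$. Moreover, there is $\Lambda=\exp(O(\sqrt{\log(2+\Delta)}))$ such that every space satisfies $\mathcal V(\epsilon)\le\Lambda\,(s(\epsilon/\Lambda)+s_\circ(\epsilon/\Lambda))$.*

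So the packing formula for ultrametrics fails in general, even with a factor polylogarithmic in $\Delta$ on the error. It becomes true after a subpolynomial rescaling of both parameters. We also confirm the remaining conjecture of Boedihardjo et al. (2024), on disconnected spaces with a single metric.

Our results are information-theoretic, and we make no claim about running time.

## 2 Notation and Preliminaries

A *bimetric space* $(\mathcal Z,\rho_1,\rho_2)$ is a nonempty set with a privacy metric $\rho_1$ and an accuracy metric $\rho_2$. We allow $\rho_2$ to be a pseudometric. **Throughout, $(\mathcal Z,\rho_2)$ is totally bounded.** Nothing is assumed about $\rho_1$.

We write $B_1(z,r)$ for a closed $\rho_1$-ball, $\operatorname{diam}_i$ for diameter in $\rho_i$, and
$$S^r=\{z\in\mathcal Z:\rho_1(z,S)\le r\}.$$
A *prior* is a finitely supported probability measure on $\mathcal Z$. The symbol $\lesssim$ hides universal constants.

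**Definition 3 (Packing Number).** For $B\subseteq\mathcal Z$ and $\sigma>0$, $N(B,\sigma)$ is the largest number of points of $B$ whose pairwise $\rho_2$-distances exceed $\sigma$.

A maximal such family covers $B$ within distance $\sigma$. Hence $B$ splits into at most $N(B,\sigma)$ cells of $\rho_2$-diameter at most $2\sigma$.

### 2.1 Metric Differential Privacy

**Definition 4 (Metric DP (Chatzikokolakis et al., 2013)).** A randomized map $\mathcal M$ on $\mathcal Z$ is $\epsilon$-metric DP if, for all $z,z'$ and all measurable $T$,
$$\mathbb P[\mathcal M(z)\in T]\le e^{\epsilon\rho_1(z,z')}\,\mathbb P[\mathcal M(z')\in T].$$

For the Hamming metric on datasets, this is $\epsilon$-DP. We call a positive function $f$ *$\beta$-log-Lipschitz* if $f(z)\le e^{\beta\rho_1(z,z')}f(z')$ on its domain.

### 2.2 The Entropic and Diametric Scales

**Definition 5 (Boedihardjo et al., 2024).** For $\epsilon>0$,
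$$s(\epsilon)=\inf\{\sigma>0: N(B_1(z,r),\sigma)\le e^{\epsilon r}\ \text{ for all } z\in\mathcal Z,\ r>0\},$$
$$s_\circ(\epsilon)=\sup_{z\in\mathcal Z,\ r>0}\ e^{-\epsilon r}\operatorname{diam}_2 B_1(z,r).$$

Both scales are nonincreasing in $\epsilon$.

## 3 Formalizing Private Release as a Reconstruction Game

The game has two players, who both know $(\mathcal Z,\rho_1,\rho_2)$ and $\epsilon$.

**Designer** commits to an $\epsilon$-metric DP mechanism $\mathcal M$ with outputs in $\mathcal Z$. Any reconstruction procedure applied to a private output is part of $\mathcal M$.

**Challenger** picks a target $z$ and receives the expected $\rho_2$-distance from $z$ to its reconstruction.

The value of the game is
$$\mathcal V(\epsilon)=\inf_{\mathcal M}\ \sup_{z\in\mathcal Z}\ \mathbb E\,\rho_2(\mathcal M(z),z).$$
Problem 1.4 of Boedihardjo et al. (2024) asks to express this quantity through the geometry of $\mathcal Z$.

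Suppose the challenger draws the target from a prior $\mu$. Privacy forces every posterior to be $\mu$ times an $\epsilon$-log-Lipschitz function. Such a function decays by at most $e^{-\epsilon r}$ over distance $r$. It cannot hold the posterior near a set whose neighborhoods gain mass at a much faster rate. This suggests the following definition.

**Definition 6 (Isoperimetric Scale).** A nonempty set $S\subseteq\operatorname{supp}\mu$ is *$\epsilon$-nonexpanding* for a prior $\mu$ if
$$\mu(S^r)\le e^{\epsilon r}\mu(S)\qquad\text{for all } r\ge0 .$$
The isoperimetric scale is
$$h(\epsilon)=\sup_{\mu}\ \min\{\operatorname{diam}_2 S:\ S\text{ is $\epsilon$-nonexpanding for }\mu\}.$$

The whole support is always nonexpanding, so the minimum exists.

**Remark 7.** Packings are special priors. Take $\sigma>h(\epsilon)$, and let $\mu$ be uniform on a set $P\subseteq B_1(z,r)$ with pairwise $\rho_2$-distances above $\sigma$. Some singleton must be nonexpanding. Its $2r$-neighborhood contains $P$, so $|P|\le e^{2\epsilon r}$. Thus $s(2\epsilon)\le h(\epsilon)$.

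## 4 Optimal Accuracy on Arbitrary Bimetric Spaces

We begin with the lower bound, which is proved in Appendix B.1.

**Theorem 8 (Lower Bound for Metric DP Mechanisms).** *For every bimetric space and every $\epsilon>0$,*
$$h(3\epsilon)\le14\,\mathcal V(\epsilon)\qquad\text{and}\qquad s_\circ(\epsilon)\le2\,\mathcal V(\epsilon).$$

The next theorem shows that the challenger has no essentially better strategy. It is proved in Appendix B.2.

**Theorem 9 (Upper Bound for Metric DP Mechanisms).** *For every bimetric space and every $\epsilon>0$,*
$$\mathcal V(\epsilon)\le h(\epsilon/6)+3\,s_\circ(\epsilon/6).$$

Together, Theorems 8 and 9 give Theorem 1.

**Form of the Mechanism.** On a finite space, the mechanism in Theorem 9 samples a set $S$ of small $\rho_2$-diameter with probability proportional to $w_S\,e^{-\epsilon\rho_1(z,S)/2}$, and outputs a point that represents $S$. The weights $w_S$ do not depend on the input. Thus an exponential mechanism over *sets*, with a suitable base measure, always attains the bound.

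**The Diametric Term.** This term cannot be dropped. Take two points at distance $L$ in both metrics, with $\epsilon L$ large. Then $h(\epsilon/6)=0$, but every private mechanism errs with positive probability. For datasets under the Hamming metric with $\epsilon\le3$, the term is redundant (Section 4.2).

### 4.1 Comparison to Prior Work

The closest result is the following.

**Theorem 10 (Theorems 1.6 and 1.8 of Boedihardjo et al., 2024).** *If $\rho_1=\rho_2$ and $\mathcal Z$ is connected, then $s(2\epsilon)\lesssim\mathcal V(\epsilon)\lesssim s(\epsilon/3)$. If $\rho_2$ is an ultrametric, then*
$$s(2\epsilon)+s_\circ(2\epsilon)\ \lesssim\ \mathcal V(\epsilon)\ \lesssim\ s(\epsilon/3)+s_\circ(\epsilon/7).\tag{1}$$

The lower bound in (1) holds for all bimetric spaces. Like our characterization, these results rescale $\epsilon$ by constants. Section 1.4 of that paper lists three open questions.

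**(i) Can the problem be solved when $\rho_2\le\rho_1$?** Theorems 8 and 9 solve it without this assumption.

**(ii) Does (1) hold when $\rho_1=\rho_2$, without connectedness?** It does. Only a short addition to their analysis is needed, which we give in Appendix D.2.

**Proposition 11.** *If $\rho_1=\rho_2$, then (1) holds.*

**(iii) Does (1) hold in general, perhaps up to logarithmic factors?** We answer this in Section 5.

### 4.2 Differentially Private Learners

Let $\theta:\mathcal X^n\to(\mathcal H,d)$ be any statistic or deterministic learning rule with totally bounded range. Define
$$\mathrm{OPT}(\epsilon)=\inf_{\mathcal M}\ \sup_{D}\ \mathbb E\,d(\mathcal M(D),\theta(D)),$$
where the infimum is over $\epsilon$-DP mechanisms with outputs in $\mathcal H$. Give $\mathcal Z=\mathcal X^n$ the Hamming metric $\rho_1$ and the pseudometric $\rho_2(D,D')=d(\theta(D),\theta(D'))$. We prove the following in Appendix D.1.

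**Corollary 12 (Optimal Error of Pure DP).** *For $0<\epsilon\le3$,*
$$\tfrac1{14}\,h(3\epsilon)\le\mathrm{OPT}(\epsilon)\le25\,h(\epsilon/6).$$
*Moreover, $\frac1{14}s(6\epsilon)\le\mathrm{OPT}(\epsilon)\le\Lambda\,s(\epsilon/\Lambda)$ for some $\Lambda=\exp(O(\sqrt{\log(2+\epsilon n)}))$.*

The factor $\Lambda$ does not depend on the size of $\mathcal X$ or on the dimension of $\mathcal H$.

## 5 The Strength of Packing Arguments

Write $\Delta=\epsilon\operatorname{diam}_1\mathcal Z$. We first show that packing can miss a polynomial factor. The proof is in Appendix C.1.

**Theorem 13 (Lower Bound on the Packing Gap).** *Let $C\ge1$ and $m\ge6$ be integers, and let $\epsilon=5C\ln m$. There is a finite bimetric space with $\rho_2\le\rho_1$ and $\operatorname{diam}_1\mathcal Z=m^{30C}$ such that*
$$s(\epsilon/C)+s_\circ(\epsilon/C)\le3\qquad\text{and}\qquad\mathcal V(\epsilon)\ge m/28.$$
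*For fixed $C$ and large $m$, the ratio of these quantities is at least $\Delta^{1/(31C)}$.*

Rescaling both metrics gives the same ratio at any prescribed $\epsilon$. Taking $C=7$ refutes (1) for general spaces. Our last theorem shows that the exponent must tend to zero as $C$ grows. It is proved in Appendix C.2.

**Theorem 14 (Upper Bound on the Packing Gap).** *Consider any bimetric space. Let $\epsilon>0$ and $\sigma>s(\epsilon)$. Let $J\ge1$ and $m\ge2$ be integers with $m^J\ge\ln N(\mathcal Z,\sigma)$. Then*
$$h(15\cdot2^J\epsilon)\le6Jm\,\sigma.\tag{2}$$
*Consequently, if $\Delta<\infty$, then for every integer $J\ge1$,*
$$\mathcal V(\epsilon)\le12J\,(2+\Delta)^{1/J}\,s\Big(\frac{\epsilon}{90\cdot2^J}\Big)+3\,s_\circ(\epsilon/6).\tag{3}$$

Theorem 2 follows from Theorem 13 and from (3), with $J=\lfloor\log_2(C/90)\rfloor$ and with $J=\lceil\sqrt{\log_2(2+\Delta)}\,\rceil$.

**Which Logarithms Suffice.** Question (iii) does not say what the logarithms are taken of. With $\epsilon$ rescaled by a constant, both natural readings now have an answer.

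- A factor polylogarithmic in $\epsilon$ and the diameters does *not* suffice, by Theorem 13.
- A factor logarithmic in the packing number of $\mathcal Z$ does suffice. By (2), so does any fixed positive power of that logarithm.

**What Remains Open.** We do not determine the exact exponent between $\Omega(1/C)$ and $O(1/\log C)$. Likewise, Theorem 13 with $C=m$ shows only that the common factor $\Lambda$ in Theorem 2 must be $\Omega(\log\Delta/\log\log\Delta)$. Neither gap affects Theorem 1.

## 6 Proof Sketch

Each argument starts by fixing a prior and studying the posteriors that an observer of the output can hold.

### 6.1 The Characterization: Theorems 8 and 9

An accurate mechanism has an output whose posterior puts half its mass on a small $\rho_2$-ball. The likelihood of this output is log-Lipschitz. One of its level sets, intersected with the ball, therefore has slowly growing neighborhoods up to a constant factor. Enlarging the set slightly removes the constant.

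Conversely, let the challenger play a point and the designer play a set of small diameter. Nonexpansion gives the designer a good reply to every mixed strategy. The minimax theorem then gives one distribution over sets that is good for all points. This is the base measure of our exponential mechanism.

### 6.2 The Separation: Theorem 13

The input consists of $J$ strings of lengths $m,m^2,\dots,m^J$. One step in $\rho_1$ may change a symbol in every string, while $\rho_2$ is proportional to the largest *fraction* of changed symbols.

A packing works at a single radius. At that radius, the long strings have barely moved and the short strings have little entropy. So a packing detects the cost of only a constant number of strings. In contrast, every set of small diameter expands in all $J$ strings at once.

### 6.3 The Packing Upper Bound: Theorem 14

Suppose a prior has no nonexpanding set of small diameter. Let $X$ be the target and $Y$ any accurate estimate of it. Then we can move $X$ a short distance in $\rho_1$ and erase much of its information about $Y$. If we could repeat this indefinitely, mutual information would become negative. The difficulty is that $X$ drifts in $\rho_2$, until $Y$ is no longer accurate.

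Packing bounds let us undo the drift. Given the new position, few bits are needed to name the cell that contains the old one. We reveal that cell and resample the old position inside it. This restores accuracy up to one cell and gives back little information, but it doubles the distance traveled. We do this after every $m$ moves, on each of $J$ nested levels. The information erased is $m^J$, the accuracy lost is $O(Jm)$ cells, and the doublings account for the factor $2^J$.

## Appendix A. Additional Notation and Technical Lemmas

Entropy $H$, mutual information $I$ and relative entropy $\mathrm{KL}$ use natural logarithms. For distributions on a finite set $F\subseteq\mathcal Z$, $W_1$ denotes the optimal transport cost for $\rho_1$. We use three classical facts.

- **Minimax theorem** (Sion, 1958). Consider a continuous function on a product of compact convex sets, convex in the first argument and concave in the second. The minimum over the first argument and the maximum over the second can be exchanged.
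- **Kantorovich–Rubinstein duality** (Villani, 2009). We have $\beta W_1(\pi,\nu)=\max_\varphi(\mathbb E_\pi\varphi-\mathbb E_\nu\varphi)$, where $\varphi$ ranges over $\beta$-Lipschitz functions on $(F,\rho_1)$.
- **Gibbs variational principle.** We have $\min_\nu\big(\mathrm{KL}(\nu\|\mu)-\mathbb E_\nu\varphi\big)=-\ln\mathbb E_\mu e^\varphi$.

In the next two lemmas, $\mu$ is a prior with support $F$. For a positive function $f$ on $F$, put $\mu_f(x)=f(x)\mu(x)/\mathbb E_\mu f$.

**Lemma 15 (From Posteriors to Nonexpanding Sets).** *Let $f$ be $\beta$-log-Lipschitz on $F$, and let $B\subseteq F$ satisfy $\mu_f(B)\ge\delta>0$. Then $\mu$ has a $3\beta$-nonexpanding set contained in $B^{\ln(2/\delta)/\beta}$.*

*Proof.* For $0<t\le t_*:=\max_Bf$, let $T_t=\{x\in B:f(x)\ge t\}$. This set is nonempty. For $x\in F$, the log-Lipschitz property gives $t\le e^{\beta\rho_1(x,T_t)}f(x)$. Therefore
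$$e^{-2\beta\rho_1(x,T_t)}\le\min\{1,(f(x)/t)^2\}.$$
The right side integrates to $2f(x)$ over $t\in(0,\infty)$. With $X\sim\mu$, we get
$$\int_0^{t_*}\mathbb E\,e^{-2\beta\rho_1(X,T_t)}\,dt\le2\,\mathbb E_\mu f\le\frac2\delta\,\mathbb E_\mu[f\mathbf 1_B]=\frac2\delta\int_0^{t_*}\mu(T_t)\,dt.$$
So some $T=T_t$ has $\mathbb E\,e^{-2\beta\rho_1(X,T)}\le(2/\delta)\mu(T)$. By Markov's inequality,
$$\mu(T^r)\le(2/\delta)\,e^{2\beta r}\mu(T)\qquad\text{for all } r\ge0.$$

Let $u\ge0$ maximize $e^{-3\beta r}\mu(T^r)$ over $r\ge0$. A maximizer exists among the finitely many distances $\rho_1(x,T)$ with $x\in F$. Then
$$\mu(T)\le e^{-3\beta u}\mu(T^u)\le(2/\delta)\,e^{-\beta u}\mu(T),$$
so $u\le\ln(2/\delta)/\beta$. Put $S=T^u\cap F$. Since $S^r\subseteq T^{u+r}$, the choice of $u$ gives $\mu(S^r)\le e^{3\beta r}\mu(S)$. ∎

**Lemma 16 (Erasing Information by Transport).** *Let $B\subseteq F$, and suppose $\mu_f(B)\le e^{-g}$ for every $\beta$-log-Lipschitz $f$ on $F$. Then for every distribution $\pi$ on $B$ there is a distribution $\nu$ on $F$ with*
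$$\mathrm{KL}(\pi\|\mu)-\mathrm{KL}(\nu\|\mu)-\beta W_1(\pi,\nu)\ge g.$$

*Proof.* Let $\varphi$ range over the $\beta$-Lipschitz functions that vanish at a fixed point of $F$. This is a compact convex set. The three facts above give
$$\min_\nu\big[\mathrm{KL}(\nu\|\mu)+\beta W_1(\pi,\nu)\big]=\max_\varphi\min_\nu\big[\mathrm{KL}(\nu\|\mu)+\mathbb E_\pi\varphi-\mathbb E_\nu\varphi\big]=\max_\varphi\big[\mathbb E_\pi\varphi-\ln\mathbb E_\mu e^\varphi\big].$$
With $f=e^\varphi$, the last bracket equals $\mathrm{KL}(\pi\|\mu)-\mathrm{KL}(\pi\|\mu_f)$. Since $\pi(B)=1$, data processing gives $\mathrm{KL}(\pi\|\mu_f)\ge\ln(1/\mu_f(B))\ge g$. A minimizing $\nu$ therefore has the required property. ∎

## Appendix B. Analysis of the Isoperimetric Scale

### B.1 Lower Bound: Proof of Theorem 8

Fix $a>\mathcal V(\epsilon)$ and an $\epsilon$-metric DP mechanism $\mathcal M$ whose expected error is at most $a$ on every input.

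**Two-point bounds.** Privacy implies
$$\mathbb E\,\rho_2(\mathcal M(z),z')\le e^{\epsilon\rho_1(z,z')}\,\mathbb E\,\rho_2(\mathcal M(z'),z')\le e^{\epsilon\rho_1(z,z')}a.$$
Applying the triangle inequality through $\mathcal M(z)$ and taking expectations, we get
$$\rho_2(z,z')\le\big(1+e^{\epsilon\rho_1(z,z')}\big)a,\qquad\operatorname{diam}_2B_1(z,r)\le2e^{\epsilon r}a.\tag{4}$$
In particular, $s_\circ(\epsilon)\le2a$.

**A concentrated posterior.** Fix a prior $\mu$ with support $F$. Draw $X\sim\mu$ and $Y\sim\mathcal M(X)$. Let $p_x$ be the density of $\mathcal M(x)$ with respect to the law of $Y$. Since $F$ is finite, for almost every $y$ the function $f_y(x)=p_x(y)$ is positive and $\epsilon$-log-Lipschitz on $F$. The posterior of $X$ given $Y=y$ is $\mu_{f_y}$.

By Markov's inequality, $\mathbb P[\rho_2(X,Y)\le2a]\ge1/2$. So for some such $y$, the set $B=\{x\in F:\rho_2(x,y)\le2a\}$ has $\mu_{f_y}(B)\ge1/2$.

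Lemma 15 gives a $3\epsilon$-nonexpanding set $S\subseteq B^{(\ln4)/\epsilon}$. By (4), every point of $S$ is within $\rho_2$-distance $5a$ of $B$. Hence $\operatorname{diam}_2S\le4a+10a=14a$. Take the supremum over $\mu$ and let $a\downarrow\mathcal V(\epsilon)$. ∎

### B.2 Upper Bound: Proof of Theorem 9

Put $\kappa=\epsilon/6$. Fix $\eta>0$ and a finite $\eta$-net $\mathcal N$ of $(\mathcal Z,\rho_2)$. We first construct a mechanism on an arbitrary nonempty finite set $F\subseteq\mathcal Z$.

**The base measure.** Let $\mathcal S$ be the family of nonempty sets $S\subseteq F$ with $\operatorname{diam}_2S\le h(\kappa)$. Consider the finite game with payoff
$$G(x,S)=3\cdot\mathbf 1[x\in S]-e^{-2\kappa\rho_1(x,S)}.$$
Every distribution $\mu$ on $F$ has a $\kappa$-nonexpanding set $S\in\mathcal S$. For this set,
$$\mathbb E_\mu\,e^{-2\kappa\rho_1(X,S)}=\int_0^\infty2\kappa e^{-2\kappa r}\mu(S^r)\,dr\le2\mu(S).$$
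Thus $\mathbb E_\mu G(X,S)\ge\mu(S)>0$.

The continuous function $\mu\mapsto\max_S\mathbb E_\mu G(X,S)$ therefore has a positive minimum on the simplex. By the minimax theorem, some distribution $w$ on $\mathcal S$ satisfies
$$\sum_{S}w_S\,e^{-2\kappa\rho_1(x,S)}<3\sum_{S\ni x}w_S\qquad\text{for all }x\in F.\tag{5}$$

**The mechanism.** For each $S\in\mathcal S$, fix $y_S\in\mathcal N$ within $\rho_2$-distance $\eta$ of some point of $S$. On input $x\in F$, sample $S$ with probability proportional to $w_Se^{-3\kappa\rho_1(x,S)}$, and output $y_S$.

Replacing $x$ by $x'$ changes each weight, and their sum, by a factor of at most $e^{3\kappa\rho_1(x,x')}$. So the mechanism is $6\kappa=\epsilon$-metric DP on $F$.

**Accuracy.** The normalizing sum is at least $\sum_{S\ni x}w_S$. Hence (5) shows that the sampled set satisfies $\mathbb E\,e^{\kappa\rho_1(x,S)}\le3$. A point of $S$ that is nearest to $x$ in $\rho_1$ lies within $\rho_2$-distance $e^{\kappa\rho_1(x,S)}s_\circ(\kappa)$ of $x$. Therefore
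$$\mathbb E\,\rho_2(x,y_S)\le3s_\circ(\kappa)+h(\kappa)+\eta.\tag{6}$$

**From finite sets to $\mathcal Z$.** The set of maps from $\mathcal Z$ to distributions on $\mathcal N$ is compact in the product topology. For finite $F$, consider the maps that are $\epsilon$-metric DP on $F$ and meet the error bound (6) on $F$. They form a closed set, which is nonempty by the construction above.

Any finitely many of these closed sets intersect, because a finite union of finite sets $F$ is finite. By compactness, all of them have a common element. This element is an $\epsilon$-metric DP mechanism that meets (6) on all of $\mathcal Z$. Let $\eta\downarrow0$. ∎

## Appendix C. Analysis of Packing Arguments

### C.1 Lower Bound: Proof of Theorem 13

Put $J=30C$ and $\epsilon_0=\epsilon/C=5\ln m$. Let
$$\mathcal Z=\prod_{j=1}^J[m]^{m^j},\qquad\rho_1(x,x')=\max_jd_j(x,x'),\qquad\rho_2(x,x')=\max_j\frac{d_j(x,x')}{m^{j-1}},$$
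where $d_j$ is the Hamming distance between the $j$-th strings. Then $\rho_2\le\rho_1$ and $\operatorname{diam}_1\mathcal Z=m^J$.

**The diametric scale.** We have $\operatorname{diam}_2B_1(z,r)\le2r\le e^{\epsilon_0r}$. So $s_\circ(\epsilon_0)\le1$.

**The entropic scale.** Let $P\subseteq B_1(z,r)$ have pairwise $\rho_2$-distances above $2$. Let $k$ be the number of indices $j\in[J]$ with $m^{j-1}<r$. For $j>k$, any two points of $P$ have $d_j\le2r\le2m^{j-1}$. So distinct points of $P$ differ in one of their first $k$ strings. If $k=0$, then $|P|\le1$.

Suppose $k\ge1$. The first $k-1$ strings have total length at most $2m^{k-1}<2r$, so together they take at most $m^{2r}$ values. The $k$-th string has length $L=m^k<mr$ and lies in a Hamming ball of radius $r$.

- If $r>L$, this ball has $m^L\le m^r$ points.
- If $r\le L$, it has at most $m^r\sum_{i\le r}\binom Li\le m^r(eL/r)^r\le(em^2)^r$ points.

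In both cases $|P|\le(em^4)^r\le m^{5r}=e^{\epsilon_0r}$. Hence $s(\epsilon_0)\le2$.

**The isoperimetric scale.** Let $\mu$ be uniform on $\mathcal Z$. Let $S$ be nonempty with $\operatorname{diam}_2S\le m/2$, and fix $y\in S$. Every $x\in S$ has $d_j(x,y)\le m^j/2$ for all $j$.

Draw an arrow from $x\in S$ to $x'$ if $x'$ arises as follows: in each of the $J$ strings, change one position at which $x$ agrees with $y$. Every arrow ends in $S^1$.

Each $x\in S$ has at least $\prod_j\frac{m^j}{2}(m-1)$ outgoing arrows. Each $x'$ has at most $\prod_jm^j$ incoming arrows, because $x$ is recovered by resetting one position of each string to its value in $y$. Counting arrows in both ways, and using $m\ge6$, gives
$$|S^1|\ge\Big(\frac{m-1}2\Big)^J|S|>m^{J/2}|S|=e^{3\epsilon}|S|.$$
So $S$ is not $3\epsilon$-nonexpanding. Thus $h(3\epsilon)\ge m/2$, and Theorem 8 gives $\mathcal V(\epsilon)\ge m/28$.

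The ratio is at least $m/84$. For fixed $C$ and large $m$, this exceeds $\Delta^{1/(31C)}=m^{30/31}(5C\ln m)^{1/(31C)}$. ∎

### C.2 Upper Bound: Proof of Theorem 14

Since $\sigma>s(\epsilon)$,
$$N(B_1(z,r),\sigma)\le e^{\epsilon r}\qquad\text{for all }z\text{ and all }r>0.\tag{7}$$

Fix a prior $\mu$ with support $F$. The variables $X,X',\widetilde X,Y$ below take values in $F$, and we enlarge the probability space as needed. For a fixed variable $Y$ and a price $b\ge0$, define the *profit* of moving from $X$ to $X'$ by
$$\Pi_b(X,X')=I(X;Y)-I(X';Y)-b\,\mathbb E\rho_1(X,X').$$
The profit is nonincreasing in $b$. By the triangle inequality, it is superadditive along a sequence of moves:
$$\Pi_b(X_0,X_m)\ge\sum_{i=1}^m\Pi_b(X_{i-1},X_i).\tag{8}$$

**Lemma 17 (Undoing the Drift).** *Assume (7). For any jointly distributed $(X,\widetilde X,Y)$, there is a variable $X'$ with the same law as $X$ such that $\rho_2(X,X')\le2\sigma$ almost surely and*
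$$\Pi_b(X,X')\ge\Pi_{2b+2\epsilon}(X,\widetilde X)-2\qquad\text{for all }b\ge0.$$

*Proof.* For each $z\in F$ and integer $k\ge1$, use (7) to partition $B_1(z,k/\epsilon)\cap F$ into at most $e^k$ numbered cells of $\rho_2$-diameter at most $2\sigma$.

Let $K=1+\lfloor\epsilon\rho_1(X,\widetilde X)\rfloor$, so that $X\in B_1(\widetilde X,K/\epsilon)$. Let $U$ consist of $K$ and the number of the cell containing $X$ in the partition indexed by $(\widetilde X,K)$. Put $\ell=\mathbb E\rho_1(X,\widetilde X)$.

Give each pair $(k,i)$ with $1\le i\le e^k$ the weight $(2e)^{-k}$. These weights sum to at most one. So Gibbs' inequality yields
$$H(U)\le(1+\ln2)\,\mathbb EK\le2+2\epsilon\ell.$$

Draw $X'$ from the conditional law of $X$ given $(\widetilde X,U)$, using fresh randomness. Then $(X',\widetilde X,U)$ has the same law as $(X,\widetilde X,U)$. This has three consequences.

- $X'$ has the same law as $X$.
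- $X$ and $X'$ lie in the same cell, so $\rho_2(X,X')\le2\sigma$.
- $\mathbb E\rho_1(X',\widetilde X)=\ell$, so $\mathbb E\rho_1(X,X')\le2\ell$.

Finally, $X'$ is independent of $Y$ given $(\widetilde X,U)$. Therefore
$$I(X';Y)\le I(\widetilde X,U;Y)\le I(\widetilde X;Y)+H(U)\le I(\widetilde X;Y)+2+2\epsilon\ell.$$
Substituting these bounds into the definition of $\Pi_b$ proves the lemma. ∎

**Proof of (2).** Put $\beta=5\cdot2^J\epsilon$. Suppose, for a contradiction, that $\mu$ has no $3\beta$-nonexpanding set of $\rho_2$-diameter at most $6Jm\sigma$. For $0\le j\le J$, define
$$t_j=\sigma+2\sigma m(J-j),\qquad b_j=2\epsilon\,(2^{J-j}-1).$$
Then $b_j=2b_{j+1}+2\epsilon$ for $j<J$. Also $b_J=0$ and $2b_0+2\epsilon\le\beta$.

**Claim.** *Let $0\le j\le J$. Suppose $X\sim\mu$ and $\rho_2(X,Y)\le t_j$ almost surely. Then there is $X'\sim\mu$ with $\rho_2(X,X')\le2\sigma$ almost surely and $\Pi_{b_j}(X,X')\ge m^j+2$.*

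*Base case.* For $y\in F$, let $B_y=\{x\in F:\rho_2(x,y)\le t_0\}$. We first show that $\mu_f(B_y)<e^{-5}$ for every $\beta$-log-Lipschitz $f$.

Otherwise, Lemma 15 gives a $3\beta$-nonexpanding set $S$ whose points are within $\rho_1$-distance $(5+\ln2)/\beta\le0.57/\epsilon$ of $B_y$. Since $e^{0.57}<2$, condition (7) shows that two points at $\rho_1$-distance at most $0.57/\epsilon$ have $\rho_2$-distance at most $\sigma$. So
$$\operatorname{diam}_2S\le2t_0+2\sigma=(4+4Jm)\sigma\le6Jm\sigma,$$
contrary to our assumption.

Let $\pi_y$ be the law of $X$ given $Y=y$. It is supported on $B_y$. Apply Lemma 16 with $g=5$ to obtain $\nu_y$. Given $Y=y$, draw $\widetilde X\sim\nu_y$ from an optimal $W_1$-coupling with $X$.

Since $X\sim\mu$, we have $I(X;Y)=\mathbb E\,\mathrm{KL}(\pi_Y\|\mu)$. Also
$$I(\widetilde X;Y)=\mathbb E\,\mathrm{KL}(\nu_Y\|\mu)-\mathrm{KL}(\mathbb E\nu_Y\|\mu)\le\mathbb E\,\mathrm{KL}(\nu_Y\|\mu).$$
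Hence $\Pi_\beta(X,\widetilde X)\ge5$. Because $2b_0+2\epsilon\le\beta$, Lemma 17 gives the required $X'$, with $\Pi_{b_0}(X,X')\ge3=m^0+2$.

*Inductive step.* Assume the claim for some $j<J$, and suppose $\rho_2(X,Y)\le t_{j+1}$. Starting from $X_0=X$, apply the claim $m$ times with the same $Y$, obtaining $X_1,\dots,X_m$. Each application is valid because $X_i\sim\mu$ and
$$\rho_2(X_i,Y)\le t_{j+1}+2\sigma i\le t_j.$$
By (8), $\Pi_{b_j}(X,X_m)\ge m(m^j+2)$. Apply Lemma 17 with $\widetilde X=X_m$. It gives $X'\sim\mu$ with $\rho_2(X,X')\le2\sigma$ and
$$\Pi_{b_{j+1}}(X,X')\ge m^{j+1}+2m-2\ge m^{j+1}+2.$$
This proves the claim.

To finish, draw $X\sim\mu$. Fix a maximal subset of $F$ with pairwise $\rho_2$-distances above $\sigma$, and let $Y$ be a point of this subset nearest to $X$. Then $\rho_2(X,Y)\le\sigma=t_J$. The claim for $j=J$ gives
$$m^J+2\le I(X;Y)-I(X';Y)\le H(Y)\le\ln N(\mathcal Z,\sigma)\le m^J.$$
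This contradiction proves (2).

**Proof of (3).** Let $\epsilon'=\epsilon/(90\cdot2^J)$ and $\sigma>s(\epsilon')$. The whole space lies in a ball of radius $\operatorname{diam}_1\mathcal Z$, so $\ln N(\mathcal Z,\sigma)\le\Delta$. Take $m=\lceil(2+\Delta)^{1/J}\rceil$, which satisfies $2\le m\le2(2+\Delta)^{1/J}$. Apply (2) at $\epsilon'$ and let $\sigma\downarrow s(\epsilon')$. This gives
$$h(\epsilon/6)\le12J\,(2+\Delta)^{1/J}s(\epsilon').\tag{9}$$
Theorem 9 now yields (3). ∎

## Appendix D. Two Special Cases

### D.1 The Hamming Metric: Proof of Corollary 12

The proof of Theorem 8 uses the output only through the triangle inequality. It therefore applies to outputs $y\in\mathcal H$, with $d(\theta(D),y)$ in place of $\rho_2(D,y)$. This gives $h(3\epsilon)\le14\,\mathrm{OPT}(\epsilon)$. Applying $\theta$ to the output of a $\mathcal Z$-valued mechanism gives $\mathrm{OPT}(\epsilon)\le\mathcal V(\epsilon)$.

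It remains to remove the diametric term. Put $\kappa=\epsilon/6\le1/2$ and $k=\lfloor1/(2\kappa)\rfloor\ge1/(4\kappa)$. Consider the uniform prior on two distinct datasets at Hamming distance at most $k$. Neither singleton is $\kappa$-nonexpanding, because $e^{\kappa k}<2$. So these datasets are at $\rho_2$-distance at most $h(\kappa)$.

Any two datasets in a ball of radius $r$ are joined by at most $\lceil2r/k\rceil\le1+8\kappa r\le8e^{\kappa r}$ such steps. Thus $s_\circ(\kappa)\le8h(\kappa)$, and Theorem 9 gives $\mathcal V(\epsilon)\le25h(\kappa)$.

The bounds in terms of $s$ follow from Remark 7 and from (9) with $J=\lceil\sqrt{\log_2(2+\epsilon n)}\,\rceil$. ∎

### D.2 A Single Metric: Proof of Proposition 11

Write $\rho=\rho_1=\rho_2$. Only the upper bound in (1) needs proof. Lemma 4.1 of Boedihardjo et al. (2024) states that $\mathcal V(\epsilon)\lesssim s(\epsilon/3)+1/\epsilon$ in this setting. Fix $\sigma>s(\epsilon/3)$. If $\epsilon\sigma\ge1$, that lemma gives $\mathcal V(\epsilon)\lesssim\sigma$.

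If $\epsilon\sigma<1$, use their mechanism. Fix a maximal set $\mathcal N$ with pairwise distances above $\sigma$, and output $y\in\mathcal N$ with probability proportional to $e^{-\epsilon\rho(x,y)/2}$. This is $\epsilon$-metric DP, and its normalizing sum is at least $e^{-1/2}$.

We have $\rho(x,y)\le e^{\epsilon\rho(x,y)/7}s_\circ(\epsilon/7)$. Also, at most $e^{\epsilon r/3}$ points of $\mathcal N$ lie within distance $r$ of $x$. With $\lambda=5\epsilon/14$, the expected error is therefore at most
$$e^{1/2}s_\circ(\epsilon/7)\sum_{y\in\mathcal N}e^{-\lambda\rho(x,y)}\le e^{1/2}s_\circ(\epsilon/7)\int_0^\infty\lambda e^{-\lambda r}e^{\epsilon r/3}\,dr=15e^{1/2}s_\circ(\epsilon/7).$$
In both cases $\mathcal V(\epsilon)\lesssim\sigma+s_\circ(\epsilon/7)$. Let $\sigma\downarrow s(\epsilon/3)$. ∎

## Appendix E. Related Literature

The problem, the scales $s$ and $s_\circ$, and the lower bounds in terms of these two scales are due to Boedihardjo et al. (2024). A similar reconstruction game, and the practice of measuring information about a finitely supported target, appear in Mukherjee and Lokam (2023). They study the number of queries an attacker needs, and we use none of their quantitative bounds.

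For linear queries with Euclidean error, Hardt and Talwar (2010), Bhaskara et al. (2012) and Nikolov et al. (2013) approximate the optimal error within polylogarithmic factors, using convex geometry. Recent work settles particular tasks, including continual counting (Bairaktari et al., 2026; Harrison and Leeman, 2026) and the worst-case rate of query release (Fitzsimons, 2026). On a finite space, the optimal mechanism solves a linear program (Hardt and Talwar, 2010; Bordenabe et al., 2014). Theorem 1 says that, up to constants, a lower bound for this program can always be certified by two points or by a single prior under which all small sets expand. Alon et al. (2024) use linear programming duality to characterize pure private PAC learnability, which is a different problem.

Our mechanism is an exponential mechanism (McSherry and Talwar, 2007) with a distance-to-preimage score, as in the inverse sensitivity mechanisms of Asi and Duchi (2020). Conditions that quantify over all measures have a precedent in coarse geometry, in the metric sparsification property of Chen et al. (2008) and its relation to property A (Sako, 2014). The last step of Lemma 15 is region growing (Leighton and Rao, 1999). The duality in Lemma 16 is of the kind used by Bobkov and Götze (1999). Conditionally independent copies, as in Lemma 17, are a standard tool in entropic sumset theory (Tao, 2010).
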